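\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\bG}{\mathbb G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{LASSO is instance-optimal among symmetric convex penalties\\ in Gaussian regression with independent features}
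\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian linear regression with $N$ observations, any signal and any diagonal covariance, in dimension $p\le\exp(e^{\sqrt N})$. An oracle who sees the data and the signal may choose any convex penalty that is invariant under permutations and sign changes; only non-unique interpolating solutions are excluded. We prove that the LASSO, tuned for the instance, matches this oracle up to an absolute constant factor and a parametric additive term. It does so with the same sample when the error of the oracle is below a constant fraction of the noise variance, and with a constant factor more observations in general. For isotropic designs with $p\geq N$ and $\log p=o(N)$, the factor is $1+o(1)$ whenever the optimal error, relative to the noise variance, tends to zero and is at least $(\log\log p)/N$. Conversely, a symmetric norm whose regularization path is constant-factor optimal on all diagonal instances must be equivalent to the $\ell_1$ norm.
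\end{abstract}

Lecu\'e and Shang \cite{LS} used the Feature Space Decomposition (FSD) to find the order of the estimation error of the LASSO on individual problems with diagonal covariance. They observed that the LASSO can beat ridge regression on a class of signals that are not sparse, and they discussed how the LASSO might be improved. This paper shows that their observation reflects a general fact. In their model, changing the symmetric convex penalty never improves the rate of the tuned LASSO.

\section{Introduction}

Let $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$ with all $\sigma_j>0$, and let $\bX\in\bR^{N\times p}$ have independent $\cN(0,\Sigma)$ rows. We observe $\bX$ and $y=\bX\beta^\star+\xi$, where $\xi\sim\cN(0,\sigma_\xi^2I_N)$ is independent of $\bX$. The signal $\beta^\star\in\bR^p$ and the noise level $\sigma_\xi\ge0$ are arbitrary. The estimation error of $b\in\bR^p$, and the LASSO with parameter $\lambda>0$, are
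\[
\cE(b)=\|\Sigma^{1/2}(b-\beta^\star)\|_2^2,\qquad
\hat\beta_\lambda\in\argmin_{b\in\bR^p}\Big(\frac1{2N}\|y-\bX b\|_2^2+\lambda\|b\|_1\Big).
\]

A \emph{symmetric convex penalty} is a convex function $f:\bR^p\to\bR\cup\{+\infty\}$ that is invariant under permutations and sign changes of the coordinates. Ridge, the $\ell_q$ norms with $q\geq1$, the elastic net, SLOPE with any weights, and the indicators of their sublevel sets are examples. We want to compare the LASSO with all of these at once, allowing $f$ to depend on the data and on $\beta^\star$. We therefore collect their solutions in one random set. Write $P(b)$ for the convex hull of the signed permutations of $b$.

\begin{Definition}\label{def:S}
Let $\cS=\cS(\bX,y)$ be the set of all $b\in\bR^p$ for which there are $u\in S^{N-1}$ and $a\ge0$ with
\[
y-\bX b=au\qquad\text{and}\qquad \ip{\bX^\top u}{b}=\max_{b'\in P(b)}\ip{\bX^\top u}{b'}.
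\]
Any such $u$ is called a residual direction of $b$.
\end{Definition}

\begin{Proposition}\label{prop:class}
Let $f$ be a symmetric convex penalty. Suppose that $f(b)<\infty$ and that $b$ solves one of
\[
\min_{b'}\ \tfrac1{2N}\|y-\bX b'\|_2^2+f(b'),\qquad \min_{b'}\ \|y-\bX b'\|_2+f(b'),\qquad \min\{f(b'):\bX b'=y\}.
\]
Then $b\in\cS$ provided that $\bX b\ne y$, or the solution is unique, or $f$ is a norm.
\end{Proposition}

Some proviso of this kind is needed. With $f=0$ and $p>N$, every interpolant is a solution, including $\beta^\star+\bX^+\xi$. Proposition~\ref{prop:class} is deterministic, so $\cS$ contains the output of any rule for selecting the penalty and its parameters. It also contains the whole LASSO path.

\subsection{Main results}

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. For $\tau,z>0$, let
\begin{equation}\label{eq:D}
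D(\tau,z)=\sum_{j=1}^p\bigg[\min\Big\{\frac{\sigma_j(\beta_j^\star)^2}{\tau^2},\frac{z^2}{\sigma_j}\Big\}+\exp\Big(-\frac{z^2}{2\sigma_j}\Big)\bigg],\qquad D(\tau)=\inf_{z>0}D(\tau,z).
\end{equation}
The function $D(\tau)$ is an effective dimension at noise level $\tau$. It is non-increasing and tends to $0$ at infinity, while $\tau^2D(\tau)$ is non-decreasing. In particular, $D$ is continuous. For real $n>0$, let
\[
\tau_n=\inf\big\{\tau>0:\ \tau\ge\sigma_\xi/\sqrt n,\ D(\tau)\le n\big\},\qquad r_n^2=\tau_n^2D(\tau_n),
\]
with $r_n=0$ if $\tau_n=0$. Then $r_n$ is non-increasing in $n$, and by continuity
\begin{equation}\label{eq:alternative}
\tau_n=\sigma_\xi/\sqrt n\qquad\text{or}\qquad D(\tau_n)=n.
\end{equation}
For $\sigma_\xi>0$, set
\begin{equation}\label{eq:Rstar}
R_\star=\frac{\sigma_\xi^2}ND\Big(\frac{\sigma_\xi}{\sqrt N}\Big)=\inf_{\lambda>0}\sum_{j=1}^p\bigg[\min\Big\{\sigma_j(\beta_j^\star)^2,\frac{\lambda^2}{\sigma_j}\Big\}+\frac{\sigma_\xi^2}N\exp\Big(-\frac{N\lambda^2}{2\sigma_\xi^2\sigma_j}\Big)\bigg].
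\end{equation}
If $R_\star\le\sigma_\xi^2$, then simply $r_N^2=R_\star$.

The upper bound below needs no assumption. The lower bound needs only the following one.

\begin{Assumption}\label{ass:dim}
$\log p\le e^{\sqrt N}$.
\end{Assumption}

In the next two theorems $K\geq1$ is the same absolute constant, and $1\le x\le cN$.

\begin{Theorem}\label{theo:upper}
With probability at least $1-Ce^{-x}$,
\[
\inf_{\lambda>0}\cE(\hat\beta_\lambda)\le C\,r_{N/K}^2+C\,\frac{\sigma_\xi^2x}N.
\]
If $\sigma_\xi>0$, there is a deterministic $\lambda_\star=\lambda_\star(N,\Sigma,\beta^\star,\sigma_\xi)$ such that the same bound holds for $\cE(\hat\beta_\lambda)$, for each fixed $\lambda\in[\lambda_\star,2\lambda_\star]$.
\end{Theorem}

\begin{Theorem}\label{theo:lower}
Grant Assumption~\ref{ass:dim}. With probability at least $1-Ce^{-x}$,
\[
\inf_{b\in\cS}\cE(b)\ge c\,r_{KN}^2-C\,\frac{\sigma_\xi^2x}N.
\]
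\end{Theorem}

Theorem~\ref{theo:lower} is the main result of the paper. Together, the two theorems show that the LASSO with $K^2N$ observations matches the best member of $\cS$ built from $N$ observations. This holds at every noise level, including $\sigma_\xi=0$. When the best error is small compared with $\sigma_\xi^2$, no extra observations are needed.

\begin{Corollary}\label{coro:main}
Grant Assumption~\ref{ass:dim}, and let $\sigma_\xi>0$ and $1\le x\le cN$. With probability at least $1-Ce^{-x}$,
\[
\min\big\{\cE(\hat\beta_{\lambda_\star}),\,\sigma_\xi^2\big\}\le C\inf_{b\in\cS}\cE(b)+C\,\frac{\sigma_\xi^2x}N.
\]
If $R_\star\le\sigma_\xi^2/K$, then on the same event
\[
cR_\star-C\frac{\sigma_\xi^2x}N\le\inf_{b\in\cS}\cE(b)\le\cE(\hat\beta_{\lambda_\star})\le CR_\star+C\frac{\sigma_\xi^2x}N.
\]
\end{Corollary}

For high-dimensional isotropic designs, the constant can be taken to be $1+o(1)$.

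\begin{Theorem}\label{theo:sharp}
Consider a sequence of problems with $N\to\infty$, $\Sigma=I_p$, $\sigma_\xi>0$, $p\ge N$ and $\log p=o(N)$. Assume that $D_\star:=NR_\star/\sigma_\xi^2$ satisfies $\log\log p\le D_\star=o(N)$. Then, for a deterministic sequence $\lambda=(1+o(1))\sigma_\xi\sqrt{2\log(p/D_\star)/N}$,
\[
\frac{\inf_{b\in\cS}\cE(b)}{R_\star}\longrightarrow1\qquad\text{and}\qquad\frac{\cE(\hat\beta_\lambda)}{R_\star}\longrightarrow1\qquad\text{in probability.}
\]
\end{Theorem}

Finally, the $\ell_1$ norm cannot be replaced by an essentially different one. Let $\|\cdot\|$ be a symmetric norm on $\bR^p$ with $\|e_1\|=1$, and put $\kappa=p/\|(1,\dots,1)\|$. Averaging over signed permutations gives $\|b\|\le\|b\|_1\le\kappa\|b\|$, and $\kappa$ is the best constant here.

\begin{Theorem}\label{theo:converse}
Let $L=\min\{\kappa^2,p\}$, $N\ge Cp$ and $\sigma_\xi>0$. There are a diagonal $\Sigma$, a signal with one nonzero coordinate, and $\lambda_0>0$ such that the following holds with probability at least $1-C/p$. For every $\lambda\ge0$, every minimizer $b$ of $\frac1{2N}\|y-\bX b\|_2^2+\lambda\|b\|$ satisfies
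\[
\cE(b)\ge c\,\frac{\sigma_\xi^2p}N,\qquad\text{whereas}\qquad\cE(\hat\beta_{\lambda_0})\le C\,\frac{\sigma_\xi^2p}N\cdot\frac{\log(eL)}L.
\]
\end{Theorem}

Thus a sequence of symmetric norms can satisfy Corollary~\ref{coro:main}, with constants independent of $p$, only if it is uniformly equivalent to $\ell_1$. The $\ell_q$ norms with fixed $q>1$ lose a power of $p$ on some instance. SLOPE with weights $\sqrt{\log(2p/j)}$ loses a factor of order at least $\log p/\log\log p$. These instances use unequal variances.

Theorems~\ref{theo:upper}, \ref{theo:lower}, \ref{theo:sharp} and~\ref{theo:converse} are proved in Sections~\ref{sec:upper}, \ref{sec:lower}, \ref{sec:sharp} and~\ref{sec:converse}.

\subsection{Examples}

\begin{Example}[Ridge and minimum-norm interpolation]
The set $\cS$ contains the ridge path and every minimum $\ell_q$-norm interpolant, $1\le q\le\infty$. Suppose that one of these is consistent along a sequence of our problems, with $\sigma_\xi$ fixed and Assumption~\ref{ass:dim} in force; see \cite{TB,ALSS} for sufficient conditions. By Corollary~\ref{coro:main}, the tuned LASSO then converges at least as fast, up to $O_{\bP}(1/N)$. No sparsity or regularity of the signal is required.
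\end{Example}

\begin{Example}[Sparse signals]\label{ex:sparse}
Let $\Sigma=I_p$ and $p\ge N\to\infty$. Let $\beta^\star$ have $s\ge1$ nonzero entries, each of size at least $\sigma_\xi\sqrt{2\log(p/s)/N}$, where $s\log(ep/s)=o(N)$. Taking $z^2$ slightly above $2\log(p/s)$ in \eqref{eq:D} gives $D_\star\le(2+o(1))s\log(p/s)$. Any $z$ that does as well has $z^2\ge(2-o(1))\log(p/s)$, so this bound is sharp. By Theorem~\ref{theo:sharp},
\[
\inf_{b\in\cS}\cE(b)=(2+o_{\bP}(1))\,\sigma_\xi^2\,\frac{s\log(p/s)}N.
\]
This is the minimax risk over $s$-sparse vectors \cite{SC}. Here it is incurred at each such signal, even by a penalty designed with knowledge of that signal.
\end{Example}

\begin{Example}[Polynomial decay]
Let $\sigma_j=j^{-\alpha}$ with $\alpha>0$, $\sigma_\xi=1$, and $\beta^\star=\sigma_k^{-1/2}e_k$. Put $m=k^{\alpha/(\alpha+1)}$ and assume $m\le N$. At $\tau=N^{-1/2}$ and $z=m^{-\alpha/2}$, both parts of the sum in \eqref{eq:D} are of order $m$. One part increases with $z$ and the other decreases, so $R_\star\asymp_\alpha k^{\alpha/(\alpha+1)}/N$. The best rate over all symmetric convex penalties thus depends polynomially on the position of the one relevant feature.
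\end{Example}

\section{Why is the LASSO enough?}

\subsection{Comparison with existing results}

\paragraph{Non-asymptotic theory.} Lecu\'e and Shang \cite{LS} prove matching bounds for the LASSO at a given $\lambda$. For diagonal $\Sigma$, they assume that $\lambda$ exceeds a level determined by the spectrum and that the rate is below a fraction of $\sigma_\xi^2$. The first part of the sum in \eqref{eq:Rstar} is their FSD bias. Theorem~\ref{theo:upper} is close to their upper bound, and to the oracle inequalities for soft thresholding of \cite{DJ}. We prove it by standard arguments because we need it without side conditions.

The new point is the lower bound, which concerns all penalties on a single event. Minimax results for the LASSO and SLOPE \cite{SC,BLT} control only the worst signal of a class. The noise barrier and the large-signal bias of Bellec \cite{Bel} bound the prediction error of a given convex estimator from below. They express the same tension between variance and shrinkage that drives our proof.

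\paragraph{Asymptotic theory.} The closest work on optimal penalties concerns isotropic designs with $N$ proportional to $p$.
\begin{enumerate}
\item Celentano and Montanari \cite{CM} prove a lower bound for deterministic sequences of permutation-invariant convex penalties, under a width condition. They do not require sign invariance. Their bound is defined through an optimization over proximal maps. See also \cite{Cel}, the optimal design of SLOPE weights in \cite{HL}, and the treatment of rotationally invariant designs in \cite{TYR}.
\item Wang, Weng and Maleki \cite{WWM} show that the LASSO is the best SLOPE estimator in the low-noise limit, for sparse signals without tied nonzero entries. They also show that ridge beats SLOPE, and hence the LASSO, at high noise. So one cannot expect the constant $1$ of Theorem~\ref{theo:sharp} in all regimes.
\end{enumerate}
For noiseless recovery of sparse vectors, optimality of $\ell_1$ under certain uniform criteria is proved in \cite{TGV}. Theorem~\ref{theo:lower} covers every signal, noise level and diagonal covariance, allows data-dependent penalties, and gives an explicit rate. The price is an unspecified absolute constant, which Theorem~\ref{theo:sharp} removes in its regime.

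\paragraph{Instance-wise comparisons.} Principal component regression and gradient descent are known to match ridge regression up to constants on each instance \cite{DFKU,WBLKY}. Principal component regression in fact dominates all monotone spectral filters \cite{KFBLW}. All those estimators are linear in $y$. Corollary~\ref{coro:main} is a statement of the same type for an infinite-dimensional family of nonlinear estimators.

\subsection{Insights into symmetric convex regularization}

\paragraph{Every symmetric convex penalty has a threshold.} Let $b\in\cS$ and $v=\bX^\top u$. The second condition of Definition~\ref{def:S} says that $v$ and $b$ have the same signs and that their absolute values are ordered alike. Hence, for any $z,\tau>0$, one of two things happens.
\begin{enumerate}
\item Every coordinate with $|b_j|>\tau/z$ has $|v_j|\ge z$. Then $b$ pays the bias of soft thresholding at level $\tau z$.
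\item Every coordinate with $|v_j|\ge z$ has $|b_j|>\tau/z$. Then $b$ pays the variance of soft thresholding at a comparable level.
\end{enumerate}
The cut-off $\tau/z$ is what makes this work for all variances at once, since the product $v_jb_j$ is unchanged when a feature is rescaled. Lemma~\ref{lem:scalar} turns the dichotomy into a lower bound, which is useful when $\bX^\top u$ behaves like a Gaussian vector.

\paragraph{The penalty cannot steer the residual.} The direction $u$ depends on the design and on the penalty. One could fear that a well-chosen penalty uses the many weak features to turn $u$ in a favourable way. The next result rules this out.

\begin{Proposition}\label{prop:rigidity}
Grant Assumption~\ref{ass:dim} and let $\sigma_\xi>0$. Let $J\subset[p]$ be deterministic with $|J|\le C_0N$. With probability at least $1-Ce^{-cN}$, every $b\in\cS$ and every residual direction $u$ of $b$ satisfy
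\[
\Big\|u-\frac{\xi}{\|\xi\|_2}\Big\|_2\le C'\,\frac{\sqrt{\cE(b)}+\|\Sigma^{1/2}\beta^\star_{J^c}\|_2}{\sigma_\xi}+\frac{C'}N,
\]
where $C'$ depends only on $C_0$.
\end{Proposition}

The proof follows the FSD idea of \cite{LS}: a block of $O(N)$ features is handled by an operator norm, and the remaining free features by convex geometry. The free features may absorb any fraction of the noise, up to exact interpolation. However, they do so almost radially, shortening the residual without turning it. No estimate of the inradius of an anisotropic random polytope is needed. Instead, a randomized rounding reduces all penalties to a finite family, and an increment inequality of Schechtman \cite{Sch} is applied to each member.

\begin{Remark}[The hypotheses on the penalty]
None of the three can be dropped. Without permutation invariance, the oracle can constrain $b$ to the support of $\beta^\star$ and remove the logarithm in Example~\ref{ex:sparse}. Without sign invariance, it can estimate any multiple of $(1,\dots,1)$ with error $O_{\bP}(\sigma_\xi^2/N)$. Without convexity, it can constrain $b$ to the finite orbit of $\beta^\star$, and then recovers $\beta^\star$ exactly with probability tending to one as $\sigma_\xi\to0$. On the other hand, rescaling the features shows that our bounds apply to the penalties $f(Ab)$ for any fixed positive diagonal matrix $A$, with $\|Ab\|_1$ in place of $\|b\|_1$.
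\end{Remark}

\section{Summary and Outlook}

For Gaussian regression with independent features, we have determined, up to constants, the best error that symmetric convex regularization can reach on each instance. The LASSO path reaches it. So an improvement in rate of the kind discussed in \cite[Remark~1]{LS} has to leave this class, for example through refitting, non-convexity or coordinate-dependent weights.

Our parameter $\lambda_\star$ depends on the signal. A dyadic grid always contains a value that works, but we do not study how to select it from the data. We make no claim about correlated or non-Gaussian features.

\appendix

\section{Notation and technical background}

We work in whitened coordinates:
\[
\bG=\bX\Sigma^{-1/2},\qquad\theta^\star=\Sigma^{1/2}\beta^\star,\qquad\theta=\Sigma^{1/2}b,\qquad\delta=\theta-\theta^\star.
\]
Thus $\bG$ is a standard Gaussian matrix and $\cE(b)=\|\delta\|_2^2$. For $I\subset[p]$, $\bG_I$ is the submatrix of columns in $I$. For $b\in\cS$ with residual direction $u$, we write
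\[
\bar\xi=\xi/\|\xi\|_2,\qquad g=\bG^\top\bar\xi,\qquad h=\bG^\top u,\qquad v=\bX^\top u=\Sigma^{1/2}h,
\]
where $\bar\xi$ is any fixed unit vector if $\sigma_\xi=0$. The vector $g$ is standard Gaussian, and
\begin{equation}\label{eq:residual}
\xi-\bG\delta=au .
\end{equation}
Multiplying $\beta^\star$, $\xi$, $b$ and $\lambda$ by a common positive number does not change $u$. We use this to normalize $\tau$ or $\sigma_\xi$.

Let $w\dn$ be the non-increasing rearrangement of $(|w_j|)_j$. The map $w\mapsto w\dn$ is $1$-Lipschitz. We call $v$ and $b$ \emph{aligned} if
\begin{equation}\label{eq:aligned}
v_jb_j\ge0\ \text{ for all }j,\qquad\text{and}\qquad|b_i|>|b_j|\ \Longrightarrow\ |v_i|\ge|v_j| .
\end{equation}
By the rearrangement inequality, $\max_{b'\in P(b)}\ip v{b'}=\ip{v\dn}{b\dn}$, and $b$ attains this maximum if and only if \eqref{eq:aligned} holds. Alignment is inherited by every subset of the coordinates.

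We write $Z$ for a standard normal variable. Since $\bP(|Z|>t+s)\le e^{-t^2/2}\bP(|Z|>s)$ for $s,t\ge0$,
\begin{equation}\label{eq:tail}
\bE(|Z|-t)_+^2\le e^{-t^2/2}.
\end{equation}
We use Gaussian concentration, the Gaussian Poincar\'e inequality and the usual bounds on singular values of Gaussian matrices without comment; see \cite{Ver}.

\begin{proof}[Proof of Proposition~\ref{prop:class}]
By convexity and symmetry, $f\le f(b)$ on $P(b)$. If $\bX b\neq y$, it follows that $b$ minimizes $\|y-\bX b'\|_2$ over $b'\in P(b)$. The first-order condition for this problem is Definition~\ref{def:S}, with $u$ the normalized residual.

Now let $\bX b=y$. Suppose that $y$ is an interior point of $\bX P(b)$, so that $b\ne0$. Then $y=\bX b'$ for some $b'\in(1+s)^{-1}P(b)$ and $s>0$. We have $b'\ne b$ and $f(b')\le f(b)$, with strict inequality if $f$ is a norm. This contradicts the hypothesis. So $y$ is a boundary point, and we take for $u$ a unit outer normal to $\bX P(b)$ at $y$.
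\end{proof}

The first part of the next lemma is essentially due to Schechtman \cite{Sch}; see also \cite[Section~11.1]{Ver}.

\begin{Lemma}\label{lem:increment}
Let $A\in\bR^{m\times k}$ be a standard Gaussian matrix and let $u_0\in S^{m-1}$.
\begin{enumerate}
\item Let $F:\bR^k\to\bR$ be Lipschitz and $\varepsilon,x>0$. With probability at least $1-2e^{-x}$,
\[
\sup_{u\in S^{m-1},\ \|u-u_0\|_2\le\varepsilon}|F(A^\top u)-F(A^\top u_0)|\le C\,\mathrm{Lip}(F)\,\varepsilon\sqrt{m+x}.
\]
\item Let $m=N$ and let $\mathcal F$ be a family of at most $e^{CN}$ Lipschitz functions. With probability at least $1-2e^{-N}$, for all $F\in\mathcal F$ and $u\in S^{N-1}$,
\[
|F(A^\top u)-F(A^\top u_0)|\le C\,\mathrm{Lip}(F)\sqrt N\,\big(\|u-u_0\|_2+1/N\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For unit vectors $u,u'$, the vectors $w_\pm=(u\pm u')/2$ are orthogonal. Given $A^\top w_+$, the two variables $F(A^\top w_+\pm A^\top w_-)$ have the same law. Each is a function of a standard Gaussian vector with Lipschitz constant at most $\mathrm{Lip}(F)\|w_-\|_2$. Hence $\|F(A^\top u)-F(A^\top u')\|_{\psi_2}\le C\,\mathrm{Lip}(F)\|u-u'\|_2$. The tail form of Dudley's inequality \cite[Theorem~8.1.6]{Ver}, on a subset of a ball of radius $\varepsilon$ in $\bR^m$, gives the first claim. The second follows by a union bound over $\mathcal F$ and the radii $2^i/N\le4$, $i\geq0$.
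\end{proof}

For $t\in\bR_+^p$, write $\|w\|_{(t)}=\sum_jt_j|w_j|$ and $V_t=\sum_je^{-t_j^2/2}$. For all $w,\gamma\in\bR^p$,
\begin{equation}\label{eq:split}
\ip\gamma w\le\|w\|_{(t)}+\Big(\sum_j(|\gamma_j|-t_j)_+^2\Big)^{1/2}\|w\|_2 .
\end{equation}

\begin{Lemma}\label{lem:design}
Fix $\mu\in\bR^p$, $t\in\bR_+^p$, $A>0$ and $1\le x\le N$. Assume $\sigma_\xi^2\le N$ and $\|\mu\|_2^2\le N$, and put $\zeta=\xi+\bG\mu$. On an enlarged probability space there is a standard Gaussian vector $g'$ such that, with probability at least $1-Ce^{-x}$,
\begin{enumerate}
\item $\big\|\frac1N\bG^\top\zeta-\frac{\|\zeta\|_2}Ng'-\mu\big\|_2\le C\sqrt x$;
\item $\|\bG w\|_2\ge(\sqrt N-A-\sqrt{V_t}-C\sqrt x)\|w\|_2$ whenever $\|w\|_{(t)}\le A\|w\|_2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\mu=\|\mu\|_2e$ with $\|e\|_2=1$. Let $\gamma=\bG e$ and let $\gamma'$ be an independent copy of $\gamma$. The matrix $\bG'=\bG+(\gamma'-\gamma)e^\top$ is standard Gaussian and independent of $\zeta$. So $\bG'^\top\zeta=\|\zeta\|_2g'$ with $g'$ standard Gaussian, and
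\[
\bG^\top\zeta=\|\zeta\|_2g'+\big[\ip{\gamma-\gamma'}\xi+\|\mu\|_2\big(\|\gamma\|_2^2-\ip{\gamma'}\gamma\big)\big]e .
\]
By Bernstein's inequality, with probability at least $1-Ce^{-x}$ the bracket is within $C(\sigma_\xi+\|\mu\|_2)\sqrt{Nx}$ of $N\|\mu\|_2$. This proves the first claim.

Gordon's theorem \cite{Gor} states that, for $U\subset S^{p-1}$, with probability at least $1-e^{-x}$,
\[
\inf_{w\in U}\|\bG w\|_2\ge\sqrt{N-1}-\bE\sup_{w\in U}\ip gw-\sqrt{2x}.
\]
For $U=\{w\in S^{p-1}:\|w\|_{(t)}\le A\}$, the expected supremum is at most $A+\sqrt{V_t}$ by \eqref{eq:split} and \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem~\ref{theo:upper}}\label{sec:upper}

\begin{Proposition}\label{prop:upper}
There is an absolute constant $c_0>0$ with the following property. Let $\tau,z>0$ satisfy $\sigma_\xi^2\le N\tau^2$ and $D(\tau,z)\le c_0N$, and let $1\le x\le c_0N$. With probability at least $1-Ce^{-x}$, every LASSO solution with $\lambda=8\tau z$ satisfies $\cE(\hat\beta_\lambda)\le C\tau^2(D(\tau,z)+x)$.
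\end{Proposition}

\begin{proof}
Normalize $\tau=1$. Let $t_j=z/\sqrt{\sigma_j}$, $J=\{j:|\theta_j^\star|>t_j\}$ and $\mu=\theta^\star_{J^c}$. Then
\[
D:=D(1,z)=\sum_{j\in J}t_j^2+\|\mu\|_2^2+V_t .
\]
Put $\hat\theta=\Sigma^{1/2}\hat\beta_\lambda$, $w=\hat\theta-\theta_J^\star$ and $\zeta=\xi+\bG\mu$. The residual is $\zeta-\bG w$ and the penalty is $8\|\hat\theta\|_{(t)}$. The KKT condition gives
\begin{equation}\label{eq:kkt}
\frac1N\|\bG w\|_2^2\le\frac1N\ip{\bG^\top\zeta}w+8\big(\|w_J\|_{(t)}-\|w_{J^c}\|_{(t)}\big).
\end{equation}
The last term is at most $16\sqrt D\|w\|_2-8\|w\|_{(t)}$. With probability at least $1-Ce^{-x}$ we have $\|\zeta\|_2\le3N$, and then Lemma~\ref{lem:design}, \eqref{eq:split} and Gaussian concentration give
\[
\frac1N\ip{\bG^\top\zeta}w\le3\|w\|_{(t)}+C\sqrt{D+x}\,\|w\|_2 .
\]
Therefore
\[
\frac1N\|\bG w\|_2^2+5\|w\|_{(t)}\le C\sqrt{D+x}\,\|w\|_2 .
\]
Apply the second part of Lemma~\ref{lem:design} with $A=C\sqrt{D+x}$. If $c_0$ is small enough, it gives $\|\bG w\|_2^2\ge N\|w\|_2^2/4$. Hence $\|w\|_2\le C\sqrt{D+x}$. Finally, $\|\hat\theta-\theta^\star\|_2\le\|w\|_2+\sqrt D$.
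\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{theo:upper}]
Take any $K\ge8/c_0$, and let $n=N/K$ and $1\le x\le n$. Suppose first that $\tau_n>0$. Choose $z$ with $D(\tau_n,z)\le D(\tau_n)+1\le2n$, and put $\lambda_\star=8\tau_nz$. For $z'\in[z,2z]$ we have $D(\tau_n,z')\le4D(\tau_n,z)\le c_0N$. So Proposition~\ref{prop:upper} bounds the error by $C(r_n^2+\tau_n^2x)$. By \eqref{eq:alternative}, $\tau_n^2x\le r_n^2+\sigma_\xi^2x/n$, which proves the claim.

If $\tau_n=0$, then $\sigma_\xi=0$ and the same argument applies to every $\tau>0$. It gives $\inf_\lambda\cE(\hat\beta_\lambda)\le C\tau^2N$ with probability at least $1-Ce^{-x}$. Let $\tau\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{theo:lower}}\label{sec:lower}

\subsection{A lower bound in terms of the residual direction}

\begin{Lemma}\label{lem:scalar}
There is an absolute constant $c_1>0$ with the following property. For each $\tau>0$ there is a $1$-Lipschitz function $\Psi:\bR^p\to\bR_+$, depending only on $(\Sigma,\beta^\star,\tau)$, such that:
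\begin{enumerate}
\item for all $h,b\in\bR^p$ such that $\Sigma^{1/2}h$ and $b$ are aligned, $\sqrt{\cE(b)}\ge\tau\Psi(h)$;
\item for $x\ge1$, $\Psi(g)\ge c_1\sqrt{D(\tau)}-3\sqrt x$ with probability at least $1-2e^{-x}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Normalize $\tau=1$. After changing signs of coordinates, we may assume $\theta_j^\star\ge0$ for all $j$. If $\theta^\star=0$, then $D(1)=0$ and we take $\Psi=0$. Otherwise, let
\[
B(z)=\sum_j\min\{(\theta_j^\star)^2,z^2/\sigma_j\},\qquad V(z)=\sum_je^{-z^2/(2\sigma_j)} .
\]
By continuity, there is $z>0$ with $B(z)=V(2z)=:d$. Then $D(1)\le B(2z)+V(2z)\le5d$. Put $t_j=z/\sqrt{\sigma_j}$.

Let $v=\Sigma^{1/2}h$ and $b$ be aligned. If some $i$ has $|b_i|>1/z$ and $|v_i|<z$, then by \eqref{eq:aligned} every $j$ with $|v_j|\ge z$ has $|b_j|\ge|b_i|>1/z$. In whitened coordinates, one of the following therefore holds:
\[
\text{(I)}\quad\forall j:\ |h_j|<t_j\Rightarrow|\theta_j|\le1/t_j;\qquad\qquad\text{(II)}\quad\forall j:\ |h_j|\ge t_j\Rightarrow|\theta_j|>1/t_j .
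\]
In each case we find $1$-Lipschitz functions $\varphi_j\ge0$ with $|\delta_j|\ge\varphi_j(h_j)$.

\emph{Case (I).} Suppose $\min\{\theta_j^\star,t_j\}\le2$, and take $\varphi_j(s)=\min\{\theta_j^\star,(-s)_+\}$. If $h_j<0$, then $\theta_j\le0$, so $|\delta_j|\ge\theta_j^\star$. Hence $|\delta_j|\ge\varphi_j(h_j)$. For $s\le-1$ we have $\varphi_j(s)\ge\min\{\theta_j^\star,1\}\ge\frac12\min\{\theta_j^\star,t_j\}$.

Suppose instead $\min\{\theta_j^\star,t_j\}>2$, and take $\varphi_j(s)=\min\{\theta_j^\star/2,(t_j-|s|)_+\}$. If $|h_j|<t_j$, then $|\delta_j|\ge\theta_j^\star-1/t_j\ge\theta_j^\star/2$. Hence again $|\delta_j|\ge\varphi_j(h_j)$. For $|s|\le1$ we have $\varphi_j(s)\ge\frac12\min\{\theta_j^\star,t_j\}$.

Summing over $j$ gives $\sum_j\bE\varphi_j(Z)^2\ge cB(z)=cd$.

\emph{Case (II).} Let $\bar t_j=\max\{t_j,1\}$ and $\varphi_j(s)=\min\{1/\bar t_j,(-s-\bar t_j)_+\}$. If $h_j\le-\bar t_j$, then $\theta_j\le0$ and $|\theta_j|>1/\bar t_j$. Since $\theta_j^\star\ge0$, this gives $|\delta_j|\ge1/\bar t_j$. Hence $|\delta_j|\ge\varphi_j(h_j)$. Moreover,
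\[
\bE\varphi_j(Z)^2\ge\bar t_j^{\,-2}\,\bP(Z\ge\bar t_j+1)\ge c\,e^{-2\bar t_j^2}\ge c\,e^{-2}e^{-2t_j^2}.
\]
Thus $\sum_j\bE\varphi_j(Z)^2\ge cV(2z)=cd$.

Let $\Psi_{\mathrm I}$ and $\Psi_{\mathrm{II}}$ be the functions $h\mapsto(\sum_j\varphi_j(h_j)^2)^{1/2}$ in the two cases, and let $\Psi$ be their minimum. All three are $1$-Lipschitz, and the first claim holds. By the Poincar\'e inequality, $\Psi_{\mathrm I}(g)$ and $\Psi_{\mathrm{II}}(g)$ have means at least $\sqrt{cd}-1$. Gaussian concentration gives the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigidity}}

In this subsection, constants may depend on $C_0$. Normalize $\sigma_\xi=1$ and assume $N\ge2$. List $J^c$ as $j_1,j_2,\dots$ so that $s_k:=\sqrt{\sigma_{j_k}}$ is non-increasing. Let $M$ be a large absolute integer constant, and put
\[
T=\{j_k:k>MN\},\qquad I=[p]\setminus T,\qquad s_*=s_{MN+1}.
\]
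If $T$ is empty, all terms involving $T$ below are absent.

\subsubsection{Stochastic argument}

We intersect three events, each of probability at least $1-Ce^{-cN}$.

\paragraph{Norms.} Since $|I|\le(C_0+M)N$, we may assume that
\begin{equation}\label{eq:norms}
\tfrac12\sqrt N\le\|\xi\|_2\le2\sqrt N,\qquad\|\bG_I\|_{\op}\le C\sqrt N,\qquad\|\bG_T\theta_T^\star\|_2\le2\sqrt N\|\theta_T^\star\|_2 .
\end{equation}

\paragraph{Small coordinates.} The function $F_k(w)=\sum_{i\le k}\min\{|w_{j_i}|,1\}$ is $\sqrt k$-Lipschitz, and $\bE F_k(g)\ge0.6k$. By Gaussian concentration and Lemma~\ref{lem:increment}, with probability at least $1-3e^{-x}$,
\[
F_k(\bG^\top u)\ge0.6k-C\sqrt{k(N+x)}\qquad\text{for all }u\in S^{N-1}.
\]
Take $x=ck$ with $c$ small, and then $M$ large. The right side is then at least $k/2$ for all $k\ge MN$. A union bound over $k$ shows that, for all $u\in S^{N-1}$ and $MN\le k\le|J^c|$,
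\begin{equation}\label{eq:smallball}
\big|\{i\le k:\ |(\bG^\top u)_{j_i}|\ge1/4\}\big|\ge k/4 .
\end{equation}

\paragraph{A finite family of convex bodies.} Let $\eta=N^{-3}$ and $m_0=\eta/s_*$. Let $\ell_*\le C\log N$ be an integer such that $2^{\ell_*}m_0$ exceeds the deterministic bound on $\|b_T\|_\infty$ in \eqref{eq:l1} below. Put $w_0=m_0$, and $w_\ell=2^{\ell-1}m_0$ for $1\le\ell\le\ell_*$. Let
\[
\mathcal K=\{0\}\cup\big\{\min\{|T|,\lfloor(1+\eta)^i\rfloor\}:i\ge0\big\}.
\]
Then $|\mathcal K|\le3+2N^3\log p$. For each integer $0\le k\le|T|$ there is $k'\in\mathcal K$ with $k\le k'\le(1+\eta)k$.

Write $\mathbf 1_k\in\bR^T$ for the indicator of the first $k$ coordinates. Consider all sets
\begin{equation}\label{eq:bodies}
Q=\Sigma_T^{1/2}P(b')\cap\varrho B_2^T,\qquad b'=\sum_{\ell=0}^{\ell_*}w_\ell\mathbf 1_{k'_\ell},\quad k'_\ell\in\mathcal K .
\end{equation}
Here $\varrho$ ranges over the numbers $2^i/N$, $i\ge0$, up to the first one that exceeds $\sqrt p\,s_*2^{\ell_*}m_0$. By Assumption~\ref{ass:dim}, the number of these sets is at most
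\[
|\mathcal K|^{\ell_*+1}\cdot C\log(pN)\le\exp(C\sqrt N\log N)\le e^{CN}.
\]
The support function $H_Q(w)=\max_{q\in Q}\ip qw$ is $\varrho$-Lipschitz. We apply Lemma~\ref{lem:increment} conditionally on $\xi$. It shows that, for all these $Q$ and all $u\in S^{N-1}$,
\begin{equation}\label{eq:support}
H_Q(\bG_T^\top\bar\xi)\le H_Q(\bG_T^\top u)+C\varrho\sqrt N\big(\|u-\bar\xi\|_2+1/N\big).
\end{equation}

\subsubsection{Deterministic argument}

Fix $b\in\cS$ with residual direction $u$. Put $\varepsilon=\|u-\bar\xi\|_2$ and $\rho=\|\delta\|_2+\|\theta_{J^c}^\star\|_2$. Since $\varepsilon\le2$, we may assume $\rho\le1$. By \eqref{eq:residual} and \eqref{eq:norms},
\begin{equation}\label{eq:angle}
\frac{\sqrt N}4\varepsilon^2\le\frac{\|\xi\|_2+a}2\,\varepsilon^2=\ip{\bG\delta}{\bar\xi-u}\le C\sqrt N\rho\,\varepsilon+\ip{\theta_T}{g_T-h_T}.
\end{equation}
It remains to bound the last term.

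\paragraph{An a priori bound.} Let $v\dn$ and $b\dn$ here denote the rearrangements of $v_{J^c}$ and $b_{J^c}$. By alignment, \eqref{eq:residual}, \eqref{eq:norms} and $a\geq0$,
\begin{equation}\label{eq:budget}
\sum_iv_i\dn b_i\dn=\sum_{j\in J^c}\theta_jh_j=\ip{\xi-au-\bG_J\delta_J+\bG_{J^c}\theta_{J^c}^\star}{u}\le C\sqrt N .
\end{equation}
By \eqref{eq:smallball}, $s_k\le4v\dn_{\lceil k/4\rceil}$ for $k\ge MN$. Hence
\[
\sum_{i=1}^{|T|}s_{MN+i}\,b_i\dn\le4\sum_{i=1}^{|T|}v\dn_{\lceil i/4\rceil}b\dn_{\lceil i/4\rceil}\le16\sum_iv_i\dn b_i\dn\le C\sqrt N .
\]
The left side dominates both $\|\theta_T\|_1$ and $s_*\|b_T\|_\infty$. Therefore
\begin{equation}\label{eq:l1}
\|\theta_T\|_1\le C\sqrt N,\qquad\|b_T\|_\infty\le C\sqrt N/s_* .
\end{equation}

\paragraph{Rounding.} Consider the levels $0,m_0,2m_0,4m_0,\dots,2^{\ell_*}m_0$. Let $U$ be one uniform variable on $[0,1)$, shared by all coordinates. For $j\in T$, let $m\le|b_j|<m'$ be consecutive levels. Define $\tilde b_j$ to have the sign of $b_j$, with $|\tilde b_j|=m'$ if $(|b_j|-m)/(m'-m)>U$ and $|\tilde b_j|=m$ otherwise. Put $\tilde\theta=\Sigma_T^{1/2}\tilde b$.

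For each value of $U$, we have applied the same odd non-decreasing map to every coordinate. So $v_T$ and $\tilde b$ are aligned. Moreover, $\bE_U\tilde b=b_T$ and $\bE_U\tilde b_j^2\le4b_j^2+m_0|b_j|$. Using $\|\theta_T\|_2\le\rho$ and \eqref{eq:l1},
\begin{equation}\label{eq:roundnorm}
\bE_U\|\tilde\theta\|_2\le\big(4\|\theta_T\|_2^2+m_0s_*\|\theta_T\|_1\big)^{1/2}\le2\rho+C/N .
\end{equation}

We can write $\tilde b\dn=\sum_\ell w_\ell\mathbf 1_{k_\ell}$, where $k_\ell=|\{j:|\tilde b_j|\ge2^\ell m_0\}|$. Choose $k'_\ell\in\mathcal K$ with $k_\ell\le k'_\ell\le(1+\eta)k_\ell$, and an admissible radius with $\|\tilde\theta\|_2\le\varrho\le2\|\tilde\theta\|_2+1/N$. Let $b'$ and $Q$ be as in \eqref{eq:bodies}. Since $\tilde b\dn\le b'$ coordinatewise, $\tilde b\in P(b')$, and so $\tilde\theta\in Q$.

The average of the $k$ largest entries of $|v_T|$ is non-increasing in $k$. Together with alignment, this gives
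\[
H_Q(h_T)\le\ip{b'}{(v_T)\dn}\le(1+\eta)\ip{\tilde b\dn}{(v_T)\dn}=(1+\eta)\ip{\tilde\theta}{h_T}.
\]
Since $\ip{\tilde\theta}{g_T}\le H_Q(g_T)$, inequality \eqref{eq:support} yields
\[
\ip{\tilde\theta}{g_T-h_T}\le\eta\ip{\tilde\theta}{h_T}+C\sqrt N\big(\|\tilde\theta\|_2+1/N\big)(\varepsilon+1/N).
\]
Now average over $U$. The terms $\theta_jh_j$ are non-negative, so $\ip{\theta_T}{h_T}\le C\sqrt N$ by \eqref{eq:budget}. With \eqref{eq:roundnorm}, we obtain
\[
\ip{\theta_T}{g_T-h_T}\le C\sqrt N(\rho+1/N)(\varepsilon+1/N).
\]
Inserting this in \eqref{eq:angle} gives $\varepsilon^2\le C(\rho+1/N)(\varepsilon+1/N)$. Hence $\varepsilon\le C(\rho+1/N)$. \qed

\subsection{End of the proof of Theorem~\ref{theo:lower}}

Let $n=KN$, $\tau=\tau_n$ and $1\le x\le cN$. If $\tau=0$ there is nothing to prove. Otherwise put $D=D(\tau)$, and apply the second part of Lemma~\ref{lem:increment} to the function $\Psi$ of Lemma~\ref{lem:scalar}. With probability at least $1-Ce^{-x}$, every $b\in\cS$ with residual direction $u$ satisfies
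\begin{equation}\label{eq:master}
\frac{\|\delta\|_2}\tau\ge\Psi(h)\ge c_1\sqrt D-C_2\sqrt x-C_2\sqrt N\,\|u-\bar\xi\|_2 ,
\end{equation}
where $C_2$ is an absolute constant. Put $C_1=(6C_2/c_1)^2$ and require $K>C_1$.

\emph{When $D\ge C_1N$.} Since $\|u-\bar\xi\|_2\le2$ and $x\le N$, the right side of \eqref{eq:master} is at least $c_1\sqrt D/2$. So $\cE(b)\ge c_1^2r_n^2/4$.

\emph{When $D<C_1N$.} By \eqref{eq:alternative}, $\tau=\sigma_\xi/\sqrt{KN}$, and in particular $\sigma_\xi>0$. For all real $s$ and $t>0$ we have $\min\{s^2,1\}\le2(\min\{s^2,t^2\}+e^{-t^2/2})$. Summing over the coordinates gives
\begin{equation}\label{eq:ideal}
\sum_j\min\{(\theta_j^\star/\tau)^2,1\}\le2D(\tau).
\end{equation}
So $J=\{j:|\theta_j^\star|>\tau\}$ satisfies $|J|\le2C_1N$ and $\|\theta_{J^c}^\star\|_2^2\le2\tau^2D$. On the event of Proposition~\ref{prop:rigidity},
\[
C_2\sqrt N\,\|u-\bar\xi\|_2\le\frac{C_3}{\sqrt K}\Big(\frac{\|\delta\|_2}\tau+\sqrt D\Big)+C_3,
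\]
where $C_3$ does not depend on $K$. Take $K$ so large that $C_3/\sqrt K\le\min\{1,c_1/2\}$. Then \eqref{eq:master} gives $2\|\delta\|_2/\tau\ge c_1\sqrt D/2-C\sqrt x$. Hence $\cE(b)\ge c\,r_n^2-C\sigma_\xi^2x/N$. \qed

\begin{proof}[Proof of Corollary~\ref{coro:main}]
Let $\tau=\sigma_\xi/\sqrt N$. The monotonicity properties of $D$ give
\[
r_{KN}^2\ge\frac{\tau^2}KD(\tau/\sqrt K)\ge\frac{R_\star}K .
\]
Suppose $R_\star\le\sigma_\xi^2/K$. Then $D(\sqrt K\tau)\le D(\tau)\le N/K$, so $\tau_{N/K}=\sqrt K\tau$ and $r_{N/K}^2\le KR_\star$. Both claims now follow from Theorems~\ref{theo:upper} and~\ref{theo:lower}, since $\hat\beta_{\lambda_\star}\in\cS$. If $R_\star>\sigma_\xi^2/K$, then $\sigma_\xi^2\le K^2r_{KN}^2$, and the first claim follows from Theorem~\ref{theo:lower} alone.
\end{proof}

\section{Proof of Theorem~\ref{theo:sharp}}\label{sec:sharp}

Normalize $\sigma_\xi^2=N$, so that $R_\star=D_\star=:D$ and $\theta=b$. Note that $D\to\infty$ and $D/p\to0$. Let
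\[
t=\sqrt{2\log(p/D)}\to\infty,\qquad B(z)=\sum_j\min\{(\theta_j^\star)^2,z^2\},
\]
so that $D=\inf_z[B(z)+pe^{-z^2/2}]$. For fixed $s>0$, the choice $z=(1+s)t$ gives $D\le(1+s)^2B(t)+o(D)$. Conversely, every $z$ with $pe^{-z^2/2}\le2D$ has $z\ge(1-o(1))t$, and so $B(z)\ge(1-o(1))B(t)$. Hence
\begin{equation}\label{eq:BD}
B(t)=(1+o(1))D .
\end{equation}
Since the LASSO belongs to $\cS$, it suffices to bound its error from above and the errors on $\cS$ from below. Every event used in this section has probability tending to one.

\subsection{Upper bound for the LASSO}

Fix $s\in(0,1)$ and take $\lambda=(1+4s)t$. Let $J=\{j:|\theta_j^\star|>t\}$, $\mu=\theta_{J^c}^\star$ and $w=\hat\beta_\lambda-\theta_J^\star$. Apply Lemma~\ref{lem:design} with $x=\sqrt D$ and all $t_j=t$. The ratio $\omega=\|\zeta\|_2/N$ tends to $1$ in probability, so we may assume $\omega\le1+s/2$. We claim that
\begin{equation}\label{eq:negligible}
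\|g'_J\|_2^2+\sum_{j\notin J}\big(\omega|g'_j|+|\mu_j|-(1+3s)t\big)_+^2=o_{\bP}(D).
\end{equation}
At most $B(t)/(st)^2=o(D)$ coordinates have $|\theta_j^\star|>st$, and each contributes at most $4(g'_j)^2$. Every other coordinate contributes at most $4(|g'_j|-(1+s)t)_+^2$. By \eqref{eq:tail}, the expected sum of these last terms is at most $4pe^{-(1+s)^2t^2/2}=o(D)$. This proves \eqref{eq:negligible}.

As in \eqref{eq:kkt}, $\|\bG w\|_2^2/N\le\ip{\bG^\top\zeta}w/N+\lambda(\|w_J\|_1-\|w_{J^c}\|_1)$. Use the first part of Lemma~\ref{lem:design}, the identity $\mu_jw_j=|\mu_j||w_j|-2(-\mu_jw_j)_+$, and \eqref{eq:negligible}. We get
\[
\frac1N\|\bG w\|_2^2+2\sum_j(-\mu_jw_j)_++st\|w_{J^c}\|_1\le\big(\lambda\sqrt{|J|}+o_{\bP}(\sqrt D)\big)\|w\|_2 .
\]
Since $t^2|J|\le B(t)$, this implies $t\|w\|_1\le Cs^{-1}\sqrt D\|w\|_2$. As $V_t=D=o(N)$, the second part of Lemma~\ref{lem:design} gives $\|\bG w\|_2^2\ge(1-o(1))N\|w\|_2^2$. Hence $\|w\|_2\le\lambda\sqrt{|J|}+o_{\bP}(\sqrt D)$, and
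\[
\cE(\hat\beta_\lambda)=\|w-\mu\|_2^2\le\|w\|_2^2+2\sum_j(-\mu_jw_j)_++\|\mu\|_2^2\le\lambda^2|J|+\|\mu\|_2^2+o_{\bP}(D).
\]
The right side is at most $(1+4s)^2B(t)+o_{\bP}(D)$. Letting $s\to0$ slowly enough gives $\cE(\hat\beta_\lambda)\le(1+o_{\bP}(1))D$.

\subsection{Lower bound on \texorpdfstring{$\cS$}{S}}

Fix $\eta\in(0,1/4)$. Constants $C$ do not depend on $\eta$, whereas the $o(\cdot)$ terms may. It is enough to consider $b\in\cS$ with $\|\delta\|_2^2\le2D$, and all estimates below are uniform over such $b$. Let
\[
J=\{j:|\theta_j^\star|>\eta\},\qquad T=J^c .
\]
By \eqref{eq:ideal}, $|J|\le2D/\eta^2=o(N)$ and $\|\theta_T^\star\|_2^2\le2D$. Thus $\|\theta_T\|_2\le3\sqrt D$. We may assume that $\|\xi\|_2=(1+o(1))N$, $\|\bG_J^\top\bG_J/N-I\|_{\op}=o(1)$ and $\|\bG_T\|_{\op}\le3\sqrt p$.

Put $y_0=\xi-\bG_J\delta_J$ and $e_0=y_0/\|y_0\|_2$, so that $\|y_0\|_2=(1+o(1))N$. By Proposition~\ref{prop:rigidity} and the bound on $\bG_J$, there is $\varepsilon_0=C\sqrt{D/N}$ with
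\[
\|u-\bar\xi\|_2\le\varepsilon_0,\qquad\|e_0-\bar\xi\|_2\le\varepsilon_0 .
\]

\paragraph{Step 1: sorted correlations.} For $w\in\bR^T$, let $W(w)=\|w\dn-\bE(g_T)\dn\|_2$. This function is $1$-Lipschitz. Bobkov and Ledoux \cite[Corollary~6.14]{BL} show that the empirical measure $\mu_k$ of $k\geq3$ standard normal variables satisfies $\bE W_2^2(\mu_k,\cN(0,1))\le C(\log\log k)/k$, where $W_2$ is the Wasserstein distance. Comparing two independent samples gives $\bE W(g_T)^2\le C\log\log p\le CD$.

We need the same bound after a shift by $\nu=\eta^{-1/2}\theta_T^\star$. The mixture $\frac12\cN(s,1)+\frac12\cN(-s,1)$ has $\chi^2$-divergence $\cosh(s^2)-1$ from $\cN(0,1)$. Its relative entropy is therefore at most $\log\cosh(s^2)\le s^4/2$. Talagrand's inequality \cite{Tal} bounds $W_2^2(\cdot,\cN(0,1))$ by twice the relative entropy. So $|Z+s|$ can be coupled to the absolute value of a standard normal variable with mean squared difference at most $s^4$. Since $\sum_j\nu_j^4\le\|\theta_T^\star\|_2^2\le2D$, we get $\bE W(g_T+\nu)\le C\sqrt D$.

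Gaussian concentration and Lemma~\ref{lem:increment} now give
\begin{equation}\label{eq:sorted}
W(\bG_T^\top u')+W(\bG_T^\top u'+\nu)\le C\sqrt D\qquad\text{for all }u'\in S^{N-1}\text{ with }\|u'-\bar\xi\|_2\le3\varepsilon_0 .
\end{equation}

\paragraph{Step 2: the small coordinates are not estimated.} By alignment and \eqref{eq:sorted},
\[
\ip{\theta_T}\nu=\ip{\theta_T}{h_T+\nu}-\ip{\theta_T}{h_T}\le\ip{(\theta_T)\dn}{(h_T+\nu)\dn-(h_T)\dn}\le CD .
\]
That is, $\ip{\theta_T}{\theta_T^\star}\le C\sqrt\eta D$. Therefore
\begin{equation}\label{eq:freepart}
\|\delta_T\|_2^2\ge\|\theta_T^\star\|_2^2-C\sqrt\eta\,D .
\end{equation}

\paragraph{Step 3: the threshold.} Let $k=\lceil10D/\eta^4\rceil$. The expected number of $j\in T$ with $|g_j|\ge(1-\eta/2)t$ is of larger order than $D$. So we may assume $(g_T)\dn_{2k}\ge(1-\eta/2)t$. By \eqref{eq:sorted}, $\|(h_T)\dn-(g_T)\dn\|_2\le C\sqrt D$. Comparing the entries of ranks $k$ to $2k$ gives, for large $N$,
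\[
(h_T)\dn_k\ge(g_T)\dn_{2k}-C\sqrt{D/k}\ge(1-\eta)t .
\]
Fewer than $k$ coordinates in $T$ have $|\theta_i|>\eta^2$. So some $i\in T$ has $|h_i|\ge(1-\eta)t$ and $|\theta_i|\le\eta^2$. By alignment, for every $j\in[p]$,
\begin{equation}\label{eq:threshold}
|\theta_j|>\eta^2\ \Longrightarrow\ |h_j|\ge(1-\eta)t .
\end{equation}

\paragraph{Step 4: the residual direction on the estimation subspace.} We prove that
\begin{equation}\label{eq:hJ}
\|h_J-g_J+\delta_J\|_2\le C\sqrt{\eta D}.
\end{equation}
Let $E$ be the span of $\xi$ and the columns of $\bG_J$. Its dimension is $m=|J|+1=o(N)$. Write $u=\cos\phi\,e+\sin\phi\,e^\perp$, with unit vectors $e\in E$ and $e^\perp\in E^\perp$, and $\phi\in[0,\pi/2]$. Since $e$ is the unit vector of $E$ closest to $u$, we have $\|e-\bar\xi\|_2\le2\varepsilon_0$ and $\phi\le2\varepsilon_0$. The aim is to show that $e$ is much closer than this to $e_0$.

Let $\mathcal M=\{q\dn:q\in\bR^T,\ \|q\|_2\le3\sqrt D\}$. For $q\in\mathcal M$, define
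\[
F_q(w)=\ip q{w\dn}-\ip{\theta_T^\star}w .
\]
This function is $5\sqrt D$-Lipschitz. For $q=(\theta_T)\dn$ we have $\ip{\delta_T}w\le F_q(w)$, with equality at $w=h_T$.

The set $\mathcal M$ has a $C\eta\sqrt D$-net $\mathcal M_0\subset\mathcal M$ with $\log|\mathcal M_0|\le C_\eta\log p$. To see this, split the ranks into blocks starting at $k_1=1$ and $k_{i+1}=\lceil(1+\eta^2)k_i\rceil$. Replace $q$ on each block by its first value, and call the result $\bar q$. Then $\bar q\ge q\ge0$, and each upper level set grows in size by a factor at most $1+\eta^2$. So
\[
\|\bar q-q\|_2^2\le\|\bar q\|_2^2-\|q\|_2^2\le\eta^2\|q\|_2^2 .
\]
The vectors $\bar q$ lie in a subspace of dimension at most $C\eta^{-2}\log p$, and the volumetric bound gives the net.

For $q\in\mathcal M_0$ and $\phi'\in p^{-2}\mathbb Z\cap[0,\pi/2]$, let
\[
\Phi_{q,\phi'}(w)=\min_{e'\in E^\perp,\ \|e'\|_2=1}F_q\big(\cos\phi'\,w+\sin\phi'\,\bG_T^\top e'\big).
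\]
Condition on $\xi$, $\bG_J$ and the projections of the columns of $\bG_T$ onto $E^\perp$. These functions are then fixed and $5\sqrt D$-Lipschitz. The projections of the columns of $\bG_T$ onto $E$ still form a standard Gaussian matrix with $m$ rows. Apply the first part of Lemma~\ref{lem:increment} in $E$, with center $\bar\xi$ and radius $2\varepsilon_0$, and take a union bound over $(q,\phi')$. This gives
\begin{equation}\label{eq:value}
|\Phi_{q,\phi'}(\bG_T^\top e_0)-\Phi_{q,\phi'}(\bG_T^\top e)|\le C\sqrt D\,\varepsilon_0\sqrt{m+C_\eta\log p}=o(D).
\end{equation}

Choose $q\in\mathcal M_0$ within $C\eta\sqrt D$ of $(\theta_T)\dn$, and a grid point $\phi'\in[\phi-p^{-2},\phi]$. Let $e'$ attain the minimum in $\Phi_{q,\phi'}(\bG_T^\top e_0)$, and put $u'=\cos\phi'\,e_0+\sin\phi'\,e'$. This is a unit vector with $\|u'-\bar\xi\|_2\le3\varepsilon_0$. By \eqref{eq:value} and $\|\bG_T\|_{\op}\le3\sqrt p$,
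\[
F_q(\bG_T^\top u')\le\Phi_{q,\phi'}(\bG_T^\top e)+o(D)\le F_q(h_T)+o(D).
\]
By \eqref{eq:sorted}, replacing $q$ by $(\theta_T)\dn$ changes $F_q(\bG_T^\top u')-F_q(h_T)$ by at most $C\eta D$. Hence, for large $N$,
\[
\ip{\bG_T\delta_T}{u'-u}\le C\eta D .
\]
By \eqref{eq:residual}, $\bG_T\delta_T=y_0-au$. Also $\ip{-au}{u'-u}\ge0$. So
\[
C\eta D\ge\ip{y_0}{u'-u}=\|y_0\|_2\big(\cos\phi'-\cos\phi\,\ip e{e_0}\big)\ge\tfrac12\|y_0\|_2\cos\phi\,\|e-e_0\|_2^2 .
\]
It follows that $\|\bG_J^\top(e-e_0)\|_2\le C\sqrt{\eta D}$. Finally,
\[
h_J=\cos\phi\,\bG_J^\top e,\qquad\bG_J^\top e_0=\frac{\|\xi\|_2\,g_J-\bG_J^\top\bG_J\delta_J}{\|y_0\|_2}.
\]
Since $\|g_J\|_2=O_{\bP}(\sqrt D/\eta)$, the last vector is within $o_{\bP}(\sqrt D)$ of $g_J-\delta_J$. As $\cos\phi\to1$, this proves \eqref{eq:hJ}.

\subsection{End of the proof of Theorem~\ref{theo:sharp}}

Let $J'=\{j\in J:|g_j|\le\eta t\}$. By Markov's inequality, $\sum_{j\in J\setminus J'}\min\{(\theta_j^\star)^2,t^2\}=o_{\bP}(D)$.

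Take $j\in J'$. If $|\theta_j|\le\eta^2$, then $|\delta_j|\ge(1-\eta)|\theta_j^\star|$. Otherwise \eqref{eq:threshold} gives $|h_j-g_j|\ge(1-2\eta)t$. In both cases,
\[
|\delta_j|+|h_j-g_j+\delta_j|\ge(1-2\eta)\min\{|\theta_j^\star|,t\}.
\]
Taking Euclidean norms over $J'$ and using \eqref{eq:hJ}, we get
\[
\|\delta_J\|_2^2\ge\sum_{j\in J}\min\{(\theta_j^\star)^2,t^2\}-C\sqrt\eta\,D .
\]
Adding \eqref{eq:freepart} gives $\inf_{b\in\cS}\cE(b)\ge B(t)-C\sqrt\eta D$ with probability tending to one. Since $\eta$ is arbitrary, \eqref{eq:BD} completes the proof. \qed

\section{Proof of Theorem~\ref{theo:converse}}\label{sec:converse}

We may assume that $p$ exceeds an absolute constant. Normalize $\sigma_\xi^2=N$, and take
\[
\sigma_1=L/p,\qquad\sigma_2=\dots=\sigma_p=1,\qquad\beta^\star=11p\,e_1 .
\]

\paragraph{The LASSO.} Let $x=p\log(eL)/L$, which lies in $[\log(ep),p]$. With $z^2=2\log(eL)$ we have $D(1,z)\le z^2p/L+1+p/L\le4x$. Since $N\ge Cp$, Proposition~\ref{prop:upper} applies with $\lambda_0=8z$. It gives $\cE(\hat\beta_{\lambda_0})\le Cx$ with probability at least $1-C/p$.

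\paragraph{The other norm.} Let $\gamma=\bG^\top\xi/N=(\|\xi\|_2/N)g$. With probability at least $1-Ce^{-cp}$,
\[
\|\bG\|_{\op}^2\le4N,\qquad\sum_{j\ge2}|\gamma_j|\ge p/2,\qquad\|\gamma\|_2\le2\sqrt p,\qquad|\gamma_1|\le\sqrt p/20 .
\]
On this event, suppose that a minimizer $b$ has $\|\delta\|_2\le\sqrt p/80$. Put $w=\bG^\top(y-\bX b)/N$. Then $\|w-\gamma\|_2\le4\|\delta\|_2\le\sqrt p/20$, and in particular $|w_1|\le\sqrt p/10$.

The vector $\Sigma^{1/2}w$ is a subgradient of $\lambda\|\cdot\|$ at $b$. Testing it against a vector of signs gives
\[
\frac{\lambda p}\kappa\ge\sum_{j\ge2}|w_j|\ge0.4p,\qquad\text{so}\qquad\lambda\ge0.4\kappa .
\]
Testing it against $b$ gives $\ip{\Sigma^{1/2}w}b=\lambda\|b\|\ge\lambda|b_1|$. Here $|b_1|\ge11p-\|\delta\|_2/\sqrt{\sigma_1}\ge10p$, and $\sum_{j\ge2}w_jb_j\le\|w\|_2\|\delta\|_2\le p$. Therefore
\[
\sqrt{\sigma_1}\,|w_1|\ge\lambda-0.1\ge0.3\kappa\ge0.3\sqrt L .
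\]
That is, $|w_1|\ge0.3\sqrt p$, a contradiction. So every minimizer has $\cE(b)\ge p/6400$. \qed

\end{document}
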